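# Sharp Stability Thresholds for Distributed Learning with Local Immediate Error Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** LIEC-SGD compresses gradients in both directions, lets each worker apply its compression error at once, and averages the models every $H=\lfloor1/\delta\rfloor$ iterations. Its analysis requires $\eta LH=O(1)$, where $\eta$ is the learning rate and $L$ the smoothness constant. We determine how large this product can be under the strong growth condition with constant $\rho>1$. For top-$k$ compression, its critical value is $\Theta(1/\sqrt\rho)$ on non-convex losses and $\Theta(\rho/(\rho-1))$ on convex losses. With top-$k$ or scaled-sign messages, LIEC-SGD can diverge exponentially on two strongly convex quadratics with a common minimizer, although it would converge if the compressed messages were deleted. Random-$k$ has no such threshold on convex losses, and its worst-case convergence is faster by a factor of order $1/\delta$.

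## I. Introduction

Communication often limits the speed of distributed training. In the worker-server architecture, $N$ workers minimize
$$f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^d. \tag{1}$$
Two common ways to reduce the traffic are to compress the messages and to synchronize rarely.

LIEC-SGD, introduced by Cheng et al. [1], combines them. Between two averaging steps, the workers share the compressed part of each gradient and apply the rest locally. For a $\delta$-contraction operator and period $H=\lfloor1/\delta\rfloor$, Theorem 1 of [1] gives convergence when $\eta<\delta/(10L)$.

Three features of [1] raise the question of how far this condition can be relaxed. Its experiments use periods 32 and 100, although the measured $1/\delta$ is about 3. It treats the strong growth constant $\rho$ as affecting only coefficients. It says the same of the property $\mathbb E\,\mathcal C(x)=\delta x$, which random-$k$ has. We determine the effect of all three (Table I).

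**Divergence on Least Squares.** We construct two quadratics in the plane, with a common minimizer, on which LIEC-SGD diverges. The example applies to all three deterministic compressors of [1].

**Sharp Thresholds.** On convex losses, the period of [1] can be lengthened by a factor of order $\rho/(\rho-1)$, and for top-$k$ no further. On non-convex losses no such gain is possible, however close $\rho$ is to 1. There, the optimally tuned noise-free rate is $\Theta(\sqrt\rho/(\delta T))$.

**Separation between Compressors.** With random-$k$ and convex losses, the learning rate $1/(7L)$ is safe for every $\delta$ and $H$.

**Notations.** We write $\operatorname{avg}$ or a bar for an average over workers, and $s_+=\max\{s,0\}$. The number $\Delta$ bounds $f(x_0)-\inf f$. Unsubscripted $c,C,K$ are positive absolute constants.

**Table I.** Critical value of $\eta LH$. Convex entries are for $\eta\le\delta/(16L)$. The lower bounds hold for large $H$ and the numbers of workers specified in Section III.

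| Compressor | Non-convex losses | Convex losses |
|---|---|---|
| Top-$k$ | $\Theta(1/\sqrt\rho)$ | $\Theta(\rho/(\rho-1))$ |
| SignSGD, Blockwise-SignSGD | $\Theta(1/\sqrt\rho)$ | finite for all $\rho>1$; $\Theta(1)$ for $\rho\ge3$ |
| Random-$k$ | $\Theta(1/\sqrt\rho)$ for large $\rho$ | no limit |

## II. Related Work

### A. Distributed Training

The closest results are those of Qin et al. [2] for Local SGD. For convex losses with a common minimizer, they allow $\eta=1/(2L)$ at every period. For non-convex losses under strong growth, they allow $\eta=1/(3LH\rho)$ and give an example, with fixed $\rho$, that fails at $\eta=2/(LH)$. Our example for large $\rho$ adapts their idea of opposite curvatures. A square-root dependence on the growth constant appears in the upper bounds of [3]. Minimax complexity under interpolation is studied in [4].

### B. Gradient Compression

Top-1 gradient descent can diverge when compression errors are discarded [5]. LIEC-SGD discards nothing, and our examples use a different mechanism. Huang et al. [6] prove an $\Omega(1/(\delta T))$ bound for zero-respecting methods with adversarial compressors. It does not give a dependence on $\rho$ or compare particular compressors.

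### C. Error-compensation Framework

Error compensation is analyzed in [7] for one-way and in [8], [9] for two-way compression. CSER [10] also applies residuals locally. Tight rates for classical error feedback appear in [11]. We know of no published stability lower bound for LIEC-SGD.

## III. Methodology

### A. Problem Setup

*1) Definition.* An operator $\mathcal C$ is a **$\delta$-contraction**, with $0<\delta<1$, if $\mathbb E\|x-\mathcal C(x)\|^2\le(1-\delta)\|x\|^2$. Each call uses fresh randomness. We call the following three operators **greedy**:

- top-$k$, with $d\ge4k$ and ties broken by lowest index;
- SignSGD, $\mathcal C(x)=(\|x\|_1/d)\operatorname{sign}(x)$, with $4\mid d$ and $\operatorname{sign}(0)=1$;
- Blockwise-SignSGD, with some block size divisible by 4.

They are positively homogeneous and idempotent, and satisfy $\langle\mathcal C(x),x-\mathcal C(x)\rangle=0$.

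*2) Assumptions.* Gradients are exact throughout. The lower bounds therefore apply under any bound on the gradient variance.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Strong growth).** $\operatorname{avg}\|\nabla f_i(x)\|^2\le\rho\|\nabla f(x)\|^2$ for all $x$.

**Assumption 3.** The $f_i$ are convex and have a common minimizer $x^*$.

**Assumption 4.** $\mathbb E\,\mathcal C(x)=\delta x$ for all $x$.

Assumption 2 is Assumption 5 of [1], read for gradients and averaged over workers. Assumption 4 is the same as in [1].

### B. LIEC-SGD Algorithm

We allow any period $H$. Start from $x_0^i=x_0$ and $e_0=0$, and let $g_t^i=\nabla f_i(x_t^i)$. If $H\nmid t+1$, the update is
$$p_t^i=\mathcal C(g_t^i),\qquad r_t^i=g_t^i-p_t^i,\qquad p_t=\mathcal C(e_t+\bar p_t),$$
$$e_{t+1}=e_t+\bar p_t-p_t,\qquad x_{t+1}^i=x_t^i-\eta(r_t^i+p_t).$$
Otherwise $x_{t+1}^i=\bar x_t-\eta(\bar g_t+e_t)$ and $e_{t+1}=0$.

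**Discussion.** When all workers transmit the same coordinate, their disagreement in that coordinate is frozen. A worker may then have to travel far along another coordinate to reduce its loss. Averaging passes this displacement to the others. This drives both of our convex examples.

### C. Theoretical Analysis

Proofs are in the supplementary material.

$\bullet$ **Case 1: analysis with Assumptions 1–2**

Write $\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2$.

**Theorem 1.**

(a) For every $\delta$-contraction, $\eta LH\le1/(6\sqrt\rho)$ implies $\mathcal E_T\le6\Delta/(\eta T)$.

(b) There are absolute constants $H_0,\rho_0$ with the following property. Let $N$ be even and $H\ge H_0$. Suppose either that $\mathcal C$ is greedy and $\rho>1$, or that Assumption 4 holds with $\delta\le4/5$ and $\rho\ge\rho_0$. If $\eta LH\ge K/\sqrt\rho$, some instance has $\mathcal E_T\ge c\Delta/(\eta H\rho)$ for every $T$.

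**Corollary 1.** For greedy $\mathcal C$, even $N$, $H\ge H_0$, $\rho>1$ and $T\ge H^2\rho^{3/2}$,
$$\inf_{\eta>0}\ \sup_{\text{instances}}\mathcal E_T=\Theta\!\left(\frac{L\Delta H\sqrt\rho}{T}\right).$$

**Remark 1.** The noise-free term in Theorem 3 of [1] thus has exact order $\sqrt\rho/(\delta T)$. Letting $\rho$ grow shows that no learning rate is safe without a similarity assumption. Theorem 1 of [1] lists none, but its proof uses $\nabla f_i=\nabla f$ (Lemma 4 there).

$\bullet$ **Case 2: analysis with Assumptions 1–3**

Write $I_t=\mathbb E\operatorname{avg}\langle g_t^i,x_t^i-x^*\rangle$. It bounds the average local suboptimality. When $H\mid t$, it also bounds $\mathbb E\|\nabla f(\bar x_t)\|^2/L$.

**Theorem 2.**

(a) For every $\delta$-contraction, even without Assumption 2, $\eta LH\le1/5$ implies
$$\sum_{t\ge0}I_t\le\|x_0-x^*\|^2/\eta. \tag{2}$$

(b) If $\mathcal C$ is greedy, $\eta\le\delta/(16L)$ and $(\rho-1)(1+\eta LH)\le1/416$, then
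$$\sum_{n\ge0}\|\nabla f(\bar x_{nH})\|^2\le208\Big(L+\frac1{\eta H}\Big)\Delta .$$

**Theorem 3.** For each $\rho>1$ there are positive constants $H_\rho,K_\rho,c_\rho$ and an integer $m=O(\rho/(\rho-1))$ such that the following hold for $H\ge H_\rho$.

(a) Let $\mathcal C$ be greedy, $N>\rho/(\rho-1)$ and $\eta LH\ge K_\rho$. Then $f(\bar x_{nH})$ grows exponentially in $n$ on some quadratic instance whose local Hessians have all eigenvalues in $[c_\rho/(\eta H),\,K_\rho/(\eta H)]$.

(b) Let $\mathcal C$ be top-$k$ with $d\ge(m+2)k$, let $m\mid N$, and let $\eta LH\ge K\rho/(\rho-1)$. Then $f(\bar x_{nH})$ grows exponentially on some instance.

**Corollary 2.** Fix $\rho>1$. Use top-$k$ with $\delta=k/d$ small enough, $m\mid N$ and $\eta=\delta/(16L)$. The longest period that is safe on all instances is
$$H=\Theta\!\left(\frac{\rho}{\delta(\rho-1)}\right).$$

**Remark 2.** For $\rho\ge3$, Theorem 3(a) holds with absolute constants and every $N\ge2$. When $H\ge2K_\rho$, Local SGD converges on the same instance with the same $\eta$ and $H$ [2]. The divergence is therefore caused by the compressed messages.

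$\bullet$ **Case 3: analysis with Assumptions 1, 3 and 4**

**Theorem 4.** If $\eta\le1/(7L)$, then (2) holds for every $\delta$ and $H$.

**Corollary 3.** Consider $L$-smooth, $\mu$-strongly convex local losses with a common minimizer. Let $N\ge2$, $H\ge C$ and $\kappa=L/\mu\ge CH$, and define
$$J=\inf_{\eta>0}\ \sup_{\text{instances}}\ \sum_{t\ge0}\frac{\mathbb E\|\bar x_t-x^*\|^2}{\|x_0-x^*\|^2}.$$
Then $J\le7\kappa$ under Assumption 4, whereas $J=\Theta(\kappa H)$ for greedy compressors.

**Remark 3.** At the period of [1], top-$k$ is thus slower than random-$k$ by a factor $\Omega(d/k)$ in the worst case, even after tuning.

## IV. Conclusion

We have found the stability thresholds of LIEC-SGD with top-$k$ up to absolute constants, for convex and non-convex losses. Similar data permits longer periods in the convex case only, and Assumption 4 removes the convex threshold. Some constants come from compactness arguments and are not explicit. For the sign compressors, we have not determined the order of the convex threshold as $\rho\downarrow1$.

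## V. Supplementary Material: Theoretical Analysis

### A. Useful Facts

**Closure theorem** [12, §1.4]. Let $\Gamma$ be upper semicontinuous with nonempty compact convex values. Suppose equi-Lipschitz curves $\xi_n$ converge uniformly to $\xi$, and the distance of $(\xi_n,\dot\xi_n)$ from the graph of $\Gamma$ tends to zero almost everywhere. Then $\dot\xi\in\Gamma(\xi)$ almost everywhere.

**Whitney's theorem** [13, Ch. VI]. On a finite subset of $\mathbb R^4$, let values $F(x)$ and vectors $h(x)$ be bounded by $M$ and satisfy
$$\|h(x)-h(y)\|\le M\|x-y\|,\qquad |F(y)-F(x)-\langle h(x),y-x\rangle|\le M\|x-y\|^2 .$$
Then some function bounded by $CM$, with $CM$-Lipschitz gradient, has these values and gradients.

As in [1], put $\hat x_t=\bar x_t-\eta e_t$, so that $\hat x_{t+1}=\hat x_t-\eta\bar g_t$. Let
$$\nu_t^i=x_t^i-\bar x_t,\qquad G_t=\mathbb E\operatorname{avg}\|g_t^i\|^2,\qquad D_t=\mathbb E\operatorname{avg}\|x_t^i-\hat x_t\|^2 .$$

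**Lemma 1.** $\sum_{t<T}D_t\le3\eta^2H^2\sum_{t<T}G_t$.

*Proof.* Both $\nu_t$ and $e_t$ vanish at the start $t'$ of a period. In iteration $s$, their root-mean-square norms grow by at most $\eta\sqrt{G_s}$ and $2\sqrt{G_s}$. Hence
$$D_t=\mathbb E\operatorname{avg}\|\nu_t^i\|^2+\eta^2\mathbb E\|e_t\|^2\le5\eta^2(t-t')\sum_{s=t'}^{t-1}G_s .$$
Sum over $t$. ∎

**Lemma 2.** For greedy $\mathcal C$, some four-dimensional subspace has orthonormal coordinates in which, for $\theta\in\{0,1\}$, $\mathcal C(2\alpha,2\beta,\theta\alpha,\theta\beta)$ is a longest one of $(2\alpha,0,0,0)$ and $(0,2\beta,0,0)$. If $d\ge nk$, top-$k$ acts as top-1 on an $n$-dimensional subspace.

*Proof.* For top-$k$, repeat each coordinate $k$ times and pad with zeros. For the sign compressors, repetition within one block reduces to $\mathbb R^4$. Use the basis
$$\tfrac12(1,1,1,1),\quad\tfrac12(1,1,-1,-1),\quad\tfrac12(1,-1,1,-1),\quad\tfrac12(1,-1,-1,1).$$
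The input has entries $(\alpha+\beta)(1\pm\theta/2)$ and $(\alpha-\beta)(1\pm\theta/2)$. Their mean absolute value is $\max\{|\alpha|,|\beta|\}$, and their signs give the claim. ∎

In particular, $\mathcal C$ acts as top-1 on the plane of the first two coordinates. Our instances live in these subspaces. We extend them to $\mathbb R^d$ by orthogonal projection. When strong convexity is needed, we add a common multiple of the squared distance to the subspace.

For the next lemma, split the workers into groups with weights $\omega_j$ and losses $f_j$ on $\mathbb R^n$. The losses have Lipschitz gradients and are positively homogeneous of degree two, and $\mathcal C$ acts as top-1. Consider
$$\dot x^j=-(g^j-c^j)-\sum_l\omega_lc^l, \tag{3}$$
where $g^j=\nabla f_j(x^j)$ and $c^j$ lies in the convex hull of the top-1 outputs at $g^j$ under all tie rules.

**Lemma 3.** Let $\mathcal U$ be compact and let $\mathcal O$ be the interior of $\{sz:s\ge2,\ z\in\mathcal U\}$. Suppose that, for all weights in a compact set, every solution of (3) from a common point of $\mathcal U$ has its weighted mean in $\mathcal O$ at time $\tau$.

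Then, uniformly for large $H$ and small $\mu\ge0$, LIEC-SGD on $f_j+\frac\mu2\|x\|^2$ with $\eta=\tau/H$ and $x_0\in\mathcal U$ satisfies $\bar x_{\ell H}\in s_\ell\,\mathcal U$ with $s_\ell\ge2^\ell$.

*Proof.* By homogeneity, it suffices to show $\bar x_H\in\mathcal O$. Suppose this fails along a sequence with $H\to\infty$, $\mu\to0$, and convergent weights and starting points.

Top-1 is a $1/n$-contraction, so $\|e_t\|\le2n\max_{s<t}\|\bar p_s\|$. Gronwall's inequality bounds the iterates during the period, and hence $\eta e_t\to0$ uniformly. The points $x_t^j-\eta e_t$ move by $-\eta(r_t^j+\bar p_t)$. By Arzelà–Ascoli and the closure theorem, a subsequence of their interpolations converges to a solution of (3). Its final mean lies in the open set $\mathcal O$, a contradiction. ∎

### B. Proofs of Theoretical Results

Theorems 1(a) and 2(a) follow the virtual-iterate argument of [1], [7].

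**Proof of Theorem 1(a).** Put $S=\sum_{t<T}\mathbb E\|\nabla f(\hat x_t)\|^2$ and $D=\sum_{t<T}D_t$. Assumption 2 gives $\sum G_t\le2\rho S+2L^2D$, so Lemma 1 gives $L^2D\le S/5$. Since $\eta L\le1$,
$$\mathbb Ef(\hat x_{t+1})\le\mathbb Ef(\hat x_t)-\tfrac\eta2\mathbb E\|\nabla f(\hat x_t)\|^2+\tfrac{\eta L^2}2D_t .$$
Thus $S\le5\Delta/(2\eta)$, and $T\mathcal E_T\le2S+2L^2D\le6\Delta/\eta$. ∎

**Proof of Theorem 1(b).** Split the workers into equal groups $+$ and $-$. Set $\rho_0=640^2+1$.

*Large $\rho$.* For $\rho\ge\rho_0$, take $f_\pm=\frac12(\mu\pm\lambda)\langle a,x\rangle^2$, where $\|a\|=1$ and
$$z:=\eta\mu H=\frac{160}{\rho-1},\qquad \ell:=\eta\lambda H=\frac{160}{\sqrt{\rho-1}}\le\frac14 .$$
Assumption 2 holds because $\mu^2+\lambda^2=\rho\mu^2$. Assumption 1 holds for large $K$. For greedy $\mathcal C$, choose $a=(2,1)/\sqrt5$ in the top-1 plane, so that $e_t=0$.

Let $x_t^\pm$ be the group means. Put $A_t=\mathbb E\langle a,\bar x_t\rangle$ and $B_t=\frac12\mathbb E\langle a,x_t^--x_t^+\rangle$, and normalize $A_0=1$. During the first period,
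$$B_{t+1}=B_t+\eta\theta(\lambda A_t-\mu B_t),\qquad A_t=1-\eta\sum_{s<t}c_{t,s}(\mu A_s-\lambda B_s).$$
For greedy $\mathcal C$, $\theta=1/5$ and $c_{t,s}=1$. Under Assumption 4, $\theta=1-\delta\ge1/5$ and $c_{t,s}=1-\delta(1-\delta)^{t-s}$ for $t<H$. In both cases $c_{H,s}=1$.

Induction gives $\frac12\le A_t\le\frac32$ and $\frac3{40}\eta\lambda t\le B_t\le\frac32\eta\lambda t$ for $t<H$. Therefore
$$A_H\ge1-\tfrac32z+\tfrac3{160}\ell^2=1+\tfrac32z .$$
By linearity, $A_t\ge A_0/2$ for all $t$. Scale $x_0$ so that $f(x_0)=\Delta$. Jensen's inequality then gives $\mathcal E_T\ge\mu\Delta/2$.

*Small $\rho$.* Let $\mathcal C$ be greedy and $1<\rho<\rho_0$. We construct a periodic orbit for $\eta=1/H$ in the coordinates of Lemma 2.

Let $a=(2,2,1,1)$ and $b=(2,-2,1,-1)$. Let $\phi$ equal $0$ on $[0,\frac13]$ and $\pi$ on $[\frac23,1]$, and be linear in between. Put $\phi_t=\phi((t+\frac12)/H)$. For $0<\epsilon\le\frac12$ and $0\le t<H$, prescribe
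$$h_t^\pm=a\cos\phi_t\pm b\sin\phi_t,\qquad g_t^\pm=h_t^\pm\pm\epsilon b .$$
Run the algorithm from $0$ with the gradients $g_t^\pm$, obtaining points $x_t^\pm$. Since $\sum_t\bar g_t=0$, we have $\bar x_H=0$. All messages lie in the top-1 plane, so $e_t$ is bounded and every step before averaging has length $O(1/H)$.

We need two distance estimates. Let $y_t^\pm$ denote the last two coordinates of $x_t^\pm$. Their increments are
$$-\tfrac1H\big[(1,1)\cos\phi_t\pm(1,-1)(\sin\phi_t+\epsilon)\big].$$
On any interval of indices, either $\cos\phi_t$ has one sign and modulus at least $\frac12$, or $\sin\phi_t\ge\frac12$ on a fixed fraction of the interval. The two curves are mirror images on opposite sides of the diagonal. Hence, for any choice of the two superscripts,
$$\|x_t^\pm-x_s^\pm\|\ge c|t-s|/H. \tag{4}$$

For $t\le H/3$, the groups transmit different coordinates, and $(x_t^+-x_t^-)_1=2(1-\epsilon)t/H$. By the step bound, this stays above $1/8$ for a further $cH$ iterations. After that, $\|y_t^+-y_t^-\|\ge c$. So $\|x_t^+-x_t^-\|\ge c$ for $t\ge H/4$. With (4) and the step bound, this gives
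$$\|x_t^+-x_s^-\|\ge c\quad\text{if }\max\{s,t\}\ge H/4. \tag{5}$$

Assign to $x_t^\pm$ the gradient $h_t^\pm$ and the value $\sum_{s<t}\langle h_s^\pm,x_{s+1}^\pm-x_s^\pm\rangle$. Along one curve, gradient differences are $O(|t-s|/H)$ and Taylor remainders are $O(|t-s|^2/H^2)$, so (4) gives Whitney's conditions. Across the curves, either (5) applies or both data come from the function $\langle a,x\rangle$. We obtain an interpolant $f$ whose size and smoothness are bounded by absolute constants.

Since $\|h_t^\pm\|=\sqrt{10}$, we have $\|\nabla f\|\ge1$ in a neighborhood of the data points of fixed width. Let $\chi$ be a cutoff supported there, equal to 1 near the points, with first and second derivatives $O(1)$. Set $f_\pm=f\pm\epsilon\chi(x)\langle b,x\rangle$. These losses have the prescribed gradients, and their growth constant is at most $1+C\epsilon^2\le\rho$ for small $\epsilon$.

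The orbit is periodic, and $\|\nabla f(\bar x_t)\|\ge1$ during the first $cH$ iterations of each period. For general $\eta$, use the losses $s^2f_\pm(x/s)/(\eta H)$, with $s$ chosen so that their gap bound equals $\Delta$. They are $L$-smooth for large $K$, and $\mathcal E_T\ge c\Delta/(\eta H)$. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1(a). On identical losses $\frac\mu2\|x\|^2$, idempotence reduces LIEC-SGD to gradient descent. If $\eta LH<K/\sqrt\rho$, take $\mu=\min\{L,1/(2\eta T)\}$ to get $\mathcal E_T\ge\mu\Delta/2$. If $\eta\ge2/L$, take $\mu=L$. Otherwise, Theorem 1(b) gives $\mathcal E_T\ge cL\Delta/(H\rho)$, which suffices for the stated $T$. ∎

**Proof of Theorem 2(a).** Co-coercivity gives $G_t\le LI_t$. Also,
$$\mathbb E\|\hat x_{t+1}-x^*\|^2\le\mathbb E\|\hat x_t-x^*\|^2-2\eta I_t+2\eta\sqrt{G_tD_t}+\eta^2G_t .$$
By Cauchy–Schwarz and Lemma 1, the last two terms sum to at most $5\eta^2H\sum G_t\le\eta\sum I_t$. ∎

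**Proof of Theorem 2(b).** Consider one period, leading from $z$ to $z'$. Define $r_t^i$ and $p_t^i$ by compression in its last iteration too. Put $y_0^i=z$ and $y_{t+1}^i=y_t^i-\eta(r_t^i+\bar p_t)$. Then $y_t^i=x_t^i-\eta e_t$ for $t<H$, and $z'=\bar y_H$.

Let $E_t=\operatorname{avg}\|r_t^i\|^2+\|\bar p_t\|^2$ and $W=\eta\sum_{t<H}E_t$. Orthogonality of $r_t^i$ and $p_t^i$ gives
$$\operatorname{avg}\langle g_t^i,r_t^i+\bar p_t\rangle=E_t+\langle\bar r_t,\bar p_t\rangle\ge E_t/2,\qquad \operatorname{avg}\|r_t^i+\bar p_t\|^2\le2E_t .$$
Contraction gives $\sum\|e_t\|^2\le4\delta^{-2}\sum E_t$. By smoothness,
$$\operatorname{avg}f_i(y_H^i)\le f(z)-\big(\tfrac12-2\sqrt2\,\eta L/\delta-\eta L\big)W\le f(z)-W/4. \tag{6}$$

Next, $\operatorname{avg}\|y_H^i-z'\|^2\le\eta HW$. Convexity and Assumption 2 yield
$$f(z')\le\operatorname{avg}f_i(y_H^i)+\operatorname{avg}\langle\nabla f_i(z')-\nabla f(z'),z'-y_H^i\rangle\le f(z)-\tfrac W8+2(\rho-1)\eta H\|\nabla f(z')\|^2 .$$

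Comparing $\nabla f(z)$ with $\bar g_t$ gives
$$\|\nabla f(z)\|^2\le6E_t+6L^2\eta tW+3\eta^2L^2\|e_t\|^2 .$$
Average over $t<\min\{H,\lceil1/(\eta L)\rceil\}$ to obtain
$$\|\nabla f(z)\|^2\le13\big(L+\tfrac1{\eta H}\big)W. \tag{7}$$

Indexing periods by $n$, we conclude that $f(z_{n+1})\le f(z_n)-W_n/8+W_{n+1}/16$. The quantity $f(z_n)-f(x^*)-W_n/16$ is nonnegative by (6), and decreases by at least $W_n/16$. Thus $\sum W_n\le16\Delta$, and (7) finishes the proof. ∎

**Proof of Theorem 3(a).** Let $N_0=\lfloor\rho/(\rho-1)\rfloor+1$. Put $\lfloor N/N_0\rfloor$ workers in group B and the rest in group A. Their weights are $q\in[1/(2N_0),1/N_0]$ and $\bar q=1-q\ge\frac12$. All choices below are uniform in $q$. On the top-1 plane, take
$$f_A(x)=2x_1^2+x_1x_2+\tfrac12x_2^2,\qquad f_B(x)=\tfrac\epsilon2(Mx_2-x_1)^2,\qquad M>1 .$$

Write
$$(g_1,g_2)=\nabla f_A(x^A),\qquad b=\epsilon(Mx_2^B-x_1^B),\qquad \gamma=x_2^B-x_2^A .$$
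Group B always sends $(0,Mb)$. Group A sends $(\lambda g_1,(1-\lambda)g_2)$, where $\lambda=1$ if $|g_1|>|g_2|$, $\lambda=0$ if $|g_1|<|g_2|$, and $\lambda\in[0,1]$ at a tie. System (3) becomes
$$\dot x^A=-\big((1-q\lambda)g_1,\ (\bar q+q\lambda)g_2+qMb\big),$$
$$\dot x^B=\big(b-\bar q\lambda g_1,\ -\bar q(1-\lambda)g_2-qMb\big).$$

*Step 1: a gap forms.* First let $\epsilon=0$ and start at $(1,0)$. While $\lambda=1$, the ratio $\vartheta=g_2/g_1$ satisfies
$$\vartheta(0)=\tfrac14,\qquad\dot\vartheta=\vartheta^2+(4\bar q-1)\vartheta-\bar q .$$
The right side is convex and at most $-3/16$ at both $-1$ and $\frac14$. So $\vartheta$ reaches $-1$ at a finite time $t_1$. Since $\dot g_1\ge-5g_1$, we still have $g_1>0$. At this time $x^A=\frac{g_1}3(2,-5)$, $\gamma=\frac53g_1>0$ and $x_1^B<1$.

The crossing is transversal. Indeed, for $Q=-g_1-g_2$ and any $\lambda\in[0,1]$, we have $\dot Q\ge g_1/2+2qMb$ when $Q=0$ and $g_1>0$.

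By continuity, the same crossing occurs from $x^\circ=(1,1/M)$ for large $M$, with $\gamma$ bounded below independently of $M$. Fix $M$ so that $qM\gamma>3$. For this start, $Mx_2^B-x_1^B=1-x_1^B>0$ at $t_1$. These strict inequalities persist for small $\epsilon>0$ and all starts in a short segment
$$\mathcal U=\{(1,z):|z-1/M|\le r\}.$$

*Step 2: the gap is frozen.* Put $P=g_1-g_2$. While $\lambda=0$,
$$\dot P=\tfrac32(Q-P),\qquad \dot Q=(\tfrac52-\bar q)P-(\tfrac52+\bar q)Q+2qMb,$$
$$\dot b=\tfrac12\epsilon M\bar q(P+Q)-\epsilon(qM^2+1)b .$$
All off-diagonal coefficients are nonnegative. At $t_1$ we have $P,b>0$ and $Q=0$. Hence $P,Q,b>0$ for all $t>t_1$. This means $-g_2>|g_1|$, so $\lambda=0$ forever and $\gamma$ is constant.

*Step 3: averaging amplifies.* The variables $(x_1^A,x_2^A,x_1^B)$ now follow a diagonally scaled gradient flow of
$$\bar qf_A(x^A)+qf_B(x_1^B,x_2^A+\gamma).$$
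This strictly convex quadratic has minimizer $(0,0,M\gamma)$. The mean therefore converges, uniformly over starts, to $qM\gamma\,x^\circ\in\mathcal O$. Lemma 3 applies with some $\tau$.

Add $\frac\mu2\|x\|^2$ to both losses. As $\epsilon,\mu\to0$, the growth constant tends to $1/\bar q\le N_0/(N_0-1)<\rho$. Fix $\epsilon$ small enough, then $\tau$, then a small $\mu>0$. For general $\eta$, multiply the losses by $\tau/(\eta H)$. This preserves the iterates and gives the eigenvalue bounds. ∎

**Proof of Theorem 3(b).** Use $m$ equal groups, with $m$ even, and signs $\varsigma_j=\pm1$ summing to zero. Write $x=(u,w,y)\in\mathbb R^{m+2}$. Let $M=\Lambda\sqrt m$, with an absolute constant $\Lambda\ge1$ to be chosen. Define
$$Y_j=\frac1{\sqrt m}\sum_{l\ne j}y_l,\qquad s_j=Y_j+\Big(1+\frac{\varsigma_j}m\Big)u+w,\qquad \xi_j=u-\frac{\varsigma_jy_j}M,$$
$$f_j=\tfrac12\Big[\sum_{l\ne j}y_l^2+(s_j)_+^2+(\xi_j-Y_j)_+^2+(-\xi_j-Y_j)_+^2\Big].$$
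These losses are convex, $O(1)$-smooth and minimized at $0$. Implied constants below are independent of $m$ and $\Lambda$.

*Step 1: strong growth.* Put $Y=m^{-1/2}\sum_ly_l$ and $s=Y+u+w$, and let
$$F=\tfrac12\big[\|y\|^2+s_+^2+(u-Y)_+^2+(-u-Y)_+^2\big],\qquad R=\|y\|+|u|+s_+ .$$
We have $\partial_wF=s_+$. The function $F-\frac12s_+^2$ is homogeneous of degree two in $(u,y)$ and is at least $c(\|y\|^2+u^2)$. Euler's identity therefore gives $R\le C\|\nabla F\|$.

Termwise comparison gives $\|\nabla f_j-\nabla F\|\le|y_j|+CR/\sqrt m$. Hence the growth constant is at most $1+C/m$ for large $m$.

*Step 2: a reduced system.* Evaluate each group's quantities at its own point. Put
$$a_j=(\xi_j-Y_j)_+-(-\xi_j-Y_j)_+,\qquad b_j=(\xi_j-Y_j)_++(-\xi_j-Y_j)_+ .$$
The partial derivatives of $f_j$ are
$$\partial_u=(1+\varsigma_j/m)(s_j)_++a_j,\qquad \partial_w=(s_j)_+,$$
$$\partial_{y_l}=y_l+\frac{(s_j)_+-b_j}{\sqrt m}\ \ (l\ne j),\qquad \partial_{y_j}=-\frac{\varsigma_ja_j}M .$$

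Start in $\mathcal U=\{|u|,|w|\le r,\ 1\le\sqrt m\,y_l\le4\text{ for all }l\}$. On a fixed time interval, Gronwall's inequality bounds $|u^j|$, $|w^j|$ and $\sqrt m\|y^j\|_\infty$. So all $y$-entries of the gradients are $O(m^{-1/2})$.

Call a state *simple* if each group has $s_j\le0$ or $b_j=0$. At such a state, up to an error $O(m^{-1/2})$ in $\ell_1$, the message $c^j$ is $((s_j)_++a_j,0,0)$ if $\varsigma_j=1$, and $(a_j,(s_j)_+,0)$ otherwise. Up to errors $O(m^{-1/2})$, system (3) is then
$$\begin{aligned}
\dot Y_j&=-Y_j-(s_j)_++b_j,\\
\dot u^j&=-\mathbf 1_{\varsigma_j=-1}(s_j)_+-\operatorname{avg}_l\big[\mathbf 1_{\varsigma_l=1}(s_l)_++a_l\big],\\
\dot w^j&=-\mathbf 1_{\varsigma_j=1}(s_j)_+-\operatorname{avg}_l\big[\mathbf 1_{\varsigma_l=-1}(s_l)_+\big],
\end{aligned} \tag{8}$$
with $s_j=Y_j+u^j+w^j$ and $\xi_j=u^j$. This system is $O(1)$-Lipschitz in the maximum norm.

*Step 3: a gap forms.* Solve (8) from $(Y_j,u^j,w^j)=(Y_0,0,0)$, where $Y_0\in[1,4]$ is the initial value of $Y$. Groups with the same sign coincide, and we label them $\pm$.

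Initially both have the same $Y$ and $s$. With $\gamma=\frac12\int_0^ts$,
$$(u^+,w^+)=-(\gamma,3\gamma),\qquad (u^-,w^-)=-(3\gamma,\gamma),\qquad s=Y-4\gamma .$$
While $s\ge0$, we have $|u^\pm|<Y$ and $\dot Y\le-Y$, and $\gamma$ increases. So $s$ reaches zero in finite time. From now on, $\gamma$ denotes its value at that time, a fixed positive multiple of $Y_0$.

Afterwards, while $s^\pm\le0$, the $w^\pm$ are constant and $u^\pm=U\pm\gamma$, where
$$\dot U=-\tfrac12(a^++a^-),\qquad \dot Y^\pm=-Y^\pm+b^\pm .$$
The region $\{-2\gamma\le U\le0,\ 0\le Y^+\le Y^-\}$ is invariant. In it, $b^\pm=(|u^\pm|-Y^\pm)_+$, and its four faces are checked as follows:

- at $U=-2\gamma$, both $a^\pm\le0$;
- at $U=0$, $\dot U=(b^--b^+)/2\le0$;
- at $Y^+=Y^-$, $b^+\le b^-$;
- at $Y^+=0$, $\dot Y^+\ge0$.

If a group has $s=0$ in this region, it has $Y\ge2\gamma$ and $b=0$, so $\dot s\le-2\gamma+\frac32\gamma<0$. Thus $s^\pm$ stay negative.

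The motion is a scaled gradient flow of the coercive convex function $\sum_\pm[(Y^\pm)^2+(|u^\pm|-Y^\pm)_+^2]$. It converges to the unique minimizer $U=0$, $Y^\pm=\gamma/2$, where $s^\pm=-\frac32\gamma$.

At each time, this solution has $s<0$ or $|u|<Y$ for each group. Nearby states are therefore simple. By Gronwall's inequality, there is an absolute time $t_*$ at which, for small $r$ and large $m$, every solution of (3) has all $Y_j,u^j,w^j$ within $\gamma/500$ of these limits.

*Step 4: amplification.* Put $\iota=\gamma/100$, $U=\operatorname{avg}u^j$, and
$$Z_j=Y_j-\frac\gamma2,\qquad \iota_j=\varsigma_j(u^j-U)-\gamma-\frac{y_j^j}M .$$
Consider the bounds
$$|U|\le7\iota,\qquad |Z_j|\le5\iota,\qquad |\iota_j|\le\iota,\qquad |y_l^j|\le C/\sqrt m\ \ (l\ne j),$$
which hold strictly at $t_*$. While they hold, $s_j<0$ and
$$b_j=\gamma/2+\varsigma_jU-Z_j+\iota_j\in[0.37\gamma,\,0.63\gamma].$$
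Every group then transmits $u$. So $w^j$ and $u^j-U$ are constant, and exactly
$$\dot U=-U+\operatorname{avg}\varsigma_j(Z_j-\iota_j),\qquad \dot Z_j=-2Z_j+\varsigma_jU+\iota_j-b_j/m,$$
$$\dot y_l^j=-y_l^j+b_j/\sqrt m\ \ (l\ne j),\qquad \dot y_j^j=b_j/M .$$

The derivatives point strictly inward at the bounds on $U$, $Z_j$ and $y_l^j$. The bound on $\iota_j$ cannot fail before $\tau=M^2/400$, since $y_j^j/M$ changes by at most $\gamma/400$. Hence $y_j^j(\tau)\in[0.3,0.7]\,\gamma M/400$, and the mean satisfies
$$\sqrt m\,\bar y_l\in[0.3,0.7]\,\frac{\gamma\Lambda}{400}+O(1),\qquad \bar u,\bar w=O(1).$$
This lies in $\mathcal O$ for a large absolute $\Lambda$.

Choose $m=O(\rho/(\rho-1))$ large enough for Steps 1–4. Apply Lemma 3 with $\mu=0$, and multiply the losses by $\tau/(\eta H)$. Since $\tau=O(m)$, they are $L$-smooth under the stated condition. ∎

**Proof of Corollary 2.** Suppose $\eta LH\le10^{-4}\rho/(\rho-1)$. Theorem 2(b) applies if $\rho-1\le10^{-3}$, and Theorem 2(a) applies otherwise. Theorem 3(b) gives the converse. ∎

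**Proof of Theorem 4.** Define
$$V_t=\|\hat x_t-x^*\|^2+\frac{\operatorname{avg}\|\nu_t^i\|^2}{1-\delta}+\frac{\eta^2\|e_t\|^2}\delta .$$
Contraction and Assumption 4 imply $\mathbb E\|\mathcal C(x)\|^2\le\delta\|x\|^2$. Condition on the current state and put $G=\operatorname{avg}\|g_t^i\|^2$. In a compressed iteration, the expected increments of the three terms are at most
$$-2\eta\langle\bar g_t,\bar x_t-x^*\rangle+\eta^2\big(2\|e_t\|\sqrt G+G\big),$$
$$-2\eta\operatorname{avg}\langle g_t^i,\nu_t^i\rangle+\eta^2G,$$
$$\eta^2\big(-\|e_t\|^2+2\|e_t\|\sqrt G+G\big).$$
Adding them gives
$$\mathbb EV_{t+1}\le\mathbb EV_t-2\eta I_t+7\eta^2G_t\le\mathbb EV_t-\eta I_t .$$
An averaging iteration produces the same $\hat x_{t+1}$ and sets the other two terms to zero, so it obeys the same bound. Summing gives (2). ∎

**Proof of Corollary 3.** Strong convexity gives $I_t\ge\mu\,\mathbb E\|\bar x_t-x^*\|^2$. Theorems 4 and 2(a) yield the upper bounds $7\kappa$ and $5\kappa H$.

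For the lower bound, use Theorem 3(a) with $\rho=3$.

- If $\eta<K_3/(LH)$, identical losses $\frac\mu2\|x\|^2$ make the sum at least $1/(2\eta\mu)\ge\kappa H/(2K_3)$.
- If $\eta\ge2/L$, identical losses $\frac L2\|x\|^2$ make it infinite.
- Otherwise, the divergent instance has curvature at least $c_3L/(2H)\ge\mu$, so it belongs to the class. ∎
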